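## DETERMINISTIC POLYNOMIAL RATES FOR EQUILIBRIUM PROBLEMS WITH NONEXPANSIVE CONSTRAINTS EXIST ONLY IN WEAK HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which real Banach spaces a pseudomonotone equilibrium problem with the constraint of a nonexpansive mapping can be solved at a guaranteed rate. Suppose that deterministic algorithms reach residual $\varepsilon$ with $\exp(O(\varepsilon^{-\alpha}))$ exact evaluations of the mapping, for some $\alpha<1$, whenever a solution lies in the unit ball. We prove that the space is then a weak Hilbert space in the sense of Pisier. In particular, it is isomorphic to a Hilbert space if it has a symmetric basis. If the algorithms tolerate evaluation errors of size a fixed power of $\varepsilon$, the same conclusion follows from $\exp\exp(O(\varepsilon^{-\alpha}))$ evaluations. A branching subgradient extragradient algorithm shows that this second statement fails for every $\alpha>1$, and that its conclusion cannot be strengthened to isomorphism with a Hilbert space.

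**Keywords.** Pseudomonotone equilibrium problem; Nonexpansive mapping; Subgradient extragradient method; Oracle complexity; Weak Hilbert space.

### 1. INTRODUCTION

Let $X$ be a real Banach space with closed unit ball $B$ and dual $X^*$. A mapping $T:X\to X$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is quasi-nonexpansive if its fixed point set $\mathrm{Fix}(T)$ is nonempty and this inequality holds whenever $y\in\mathrm{Fix}(T)$. For a nonempty closed convex set $C\subset X$ and a bifunction $\Theta:C\times C\to\mathbb R$, put
$$\mathrm{EP}(\Theta)=\{x\in C:\Theta(x,y)\ge0,\ \forall y\in C\}.$$
Our subject is the problem of finding a point of $\Omega=\mathrm{EP}(\Theta)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)$.

In Hilbert spaces, Takahashi and Takahashi [2] treated monotone bifunctions by viscosity approximation. Ceng [1] obtained strongly convergent inertial subgradient extragradient algorithms for a pseudomonotone bifunction, finitely many nonexpansive mappings and a quasi-nonexpansive mapping. The two kinds of constraint fit together there because $\{z:\|Tx-z\|\le\|x-z\|\}$ is a half-space when $Tx\ne x$.

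Extensions to Banach spaces usually change the class of mappings. Relatively nonexpansive mappings are used in [3, 4], and semi-positively homogeneous nonexpansive mappings in [5]. The hybrid method of Matsushita and Takahashi [6] treats general nonexpansive mappings, but each step uses a whole set of approximate fixed points. The fixed point problem alone causes no such difficulty. The Krasnosel'skii–Mann iteration has residual $O(n^{-1/2})$ in every normed space [7], and efficient methods for finite-dimensional $\ell_p$-contractions were recently found in [8, 9].

In this paper, we show that the role of Hilbert space in the combined problem is essential. Consider deterministic algorithms and instances with a solution in $B$. Any uniform rate for the residual forces $X$ to have type $p$ for all $p<2$ and cotype $q$ for all $q>2$. A rate $O((\log n)^{-\beta})$ after $n$ exact evaluations, with $\beta>1$, forces $X$ to be a weak Hilbert space (Theorem 3.1). No smoothness or convexity of the norm is assumed, and the proof uses only one mapping and the zero bifunction on a half-space. For evaluations with polynomially small errors, we also determine the critical exponent and show that "weak" cannot be omitted (Theorem 3.3).

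The proof starts from an idea of Opial [10], whose example in $L_p$, $p\ne2$, uses asymmetric two-valued oscillations to separate weak limits from metric centers. We use asymmetric Gaussian mixtures to run this mechanism in an arbitrary space. The closest results in spirit that we know are the link between online learning rates and martingale type [11], and the theorem of Johnson and Naor [12] that the Johnson–Lindenstrauss lemma almost characterizes Hilbert space. As in [12], our non-Hilbertian example comes from Johnson's convexified Tsirelson construction [14].

### 2. PRELIMINARIES

The bifunctions below satisfy the following conditions:

- (A1) $\Theta(x,x)=0$, and $\Theta(x,y)\ge0$ implies $\Theta(y,x)\le0$;
- (A2) each $\Theta(x,\cdot)$ is convex and $1$-Lipschitz on $C$;
- (A3) $\Theta(x,y)+\Theta(y,z)\ge\Theta(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, with $c_1,c_2>0$.

We measure the equilibrium residual by the gap function of Mastroeni [15],
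$$G(x)=\sup_{y\in C}\{-\Theta(x,y)-(c_1+c_2)\|x-y\|^2\}.\tag{2.1}$$
It is nonnegative and, by convexity, vanishes exactly on $\mathrm{EP}(\Theta)$.

The letter $c$ denotes positive constants that may change from line to line. For an operator $u:\ell_2^m\to Z$ into a Banach space, put $\ell(u)=\mathbb E\|ug\|$, where $g$ is a standard Gaussian vector. We call the vectors $ue_i$ the columns of $u$. The coordinate projection associated with $A\subset\{1,\dots,m\}$ is $P_A$. A random set of density $p$ contains each index independently with probability $p$.

**Lemma 2.1.** [16] *For every operator $v$ on $\ell_2^m$,*
$$\ell(uv)\le\ell(u)\|v\|,\qquad \ell(u)\le(\operatorname{rank}u)^{1/2}\|u\|,\qquad(\mathbb E\|ug\|^2)^{1/2}\le c\,\ell(u).$$
*If $A$ is a random set of density $p$ and $\zeta\in\mathbb R^m$, then*
$$\mathbb E\|u(P_A-pI)\zeta\|\le c\|\zeta\|_\infty\,\mathbb E\ell(uP_A),\tag{2.2}$$
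$$\mathbb E\|uP_A\|^2\le p\|u\|^2+c\max_i\|ue_i\|\,\mathbb E\ell(uP_A).\tag{2.3}$$

Both (2.2) and (2.3) follow from symmetrization, the contraction principle and the domination of Rademacher averages by Gaussian averages. For (2.3), apply these to $\|uP_A\|^2=\sup_{\|f\|\le1}\sum_{i\in A}f(ue_i)^2$.

**Lemma 2.2.** (Maurey–Pisier, Pisier; see [17]) *Let $Z$ be infinite-dimensional, and let $p$ be the supremum of its types or the infimum of its cotypes. Then $Z$ contains almost isometric copies of every $\ell_p^m$. Moreover, if $X^*$ has type $p$ for all $p<2$ and cotype $q$ for all $q>2$, then so does $X$.*

A space $Z$ has *weak cotype 2* if there is $c$ such that, for every $u:\ell_2^m\to Z$ and $k\ge1$, some orthogonal projection $\Pi$ of rank at most $k$ satisfies
$$\|u(I-\Pi)\|\le c\,\ell(u)/\sqrt k.\tag{2.4}$$
A space $X$ is a *weak Hilbert space* [13] if there is $K$ such that every finite-dimensional $E\subset X$ has a subspace of dimension at least $(\dim E)/K$ that is $K$-isomorphic to a Hilbert space and $K$-complemented in $X$.

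**Lemma 2.3.** [13, 18, 19]

- (i) *$Z$ has weak cotype 2 if and only if, for some $K$, every finite-dimensional $E\subset Z$ has a $K$-Euclidean subspace of dimension at least $(\dim E)/K$.*
- (ii) *$X$ is a weak Hilbert space if and only if it has type $p$ for some $p>1$ and both $X$ and $X^*$ have weak cotype 2.*
- (iii) *A weak Hilbert space $X$ is isomorphic to a Hilbert space if it has a symmetric basis or is isomorphic to $\ell_2(X)$.*

Call $u$ *flat* if $\|u\|\le1$ and all its columns have norm at least $1/2$. We need a standard reformulation of weak cotype 2.

**Lemma 2.4.** *$Z$ has weak cotype 2 if and only if there is $c>0$ with $\ell(u)\ge c\sqrt m$ for all $m$ and all flat $u:\ell_2^m\to Z$.*

*Proof.* If $u$ is flat and $\operatorname{rank}\Pi\le m/16$, then $\|\Pi e_i\|\le1/4$ for some $i$. Hence $\|u(I-\Pi)\|\ge1/4$, and (2.4) gives the bound.

Conversely, let $\dim E=n\ge2$. The Dvoretzky–Rogers lemma gives an isomorphism $u:\ell_2^n\to E$ with $\|u\|\le1$ and $\|ue_i\|\ge1/2$ for $i\le n/2$. Thus $\ell(u)\ge c\sqrt n$. Milman's form of Dvoretzky's theorem [17] gives a $2$-Euclidean subspace of dimension at least $c(\ell(u)/\|u\|)^2$, and Lemma 2.3(i) applies. $\square$

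### 3. MAIN RESULTS

The following conventions are in force throughout this section.

An *instance* consists of $C$, a bifunction satisfying (A1)–(A3), and quasi-nonexpansive mappings $T_1,\dots,T_N$ on $X$ such that $\Omega\cap B\ne\emptyset$. An *$\varepsilon$-solution* is a point $x\in C$ with $G(x)\le\varepsilon$ and $\|x-T_ix\|\le\varepsilon$ for all $i$.

An *algorithm* is deterministic, knows $X,C,\Theta,\varepsilon$, and may perform unlimited computation. It learns about the mappings only by evaluating them at adaptively chosen points. An evaluation with error $\sigma\ge0$ returns an arbitrary point within distance $\sigma$ of the true value.

A *half-space instance* is one in which $C$ is a closed half-space, $\Theta=0$, and there is a single mapping, which is nonexpansive.

**Theorem 3.1.** *Let $X$ be a real Banach space. Suppose that, for every sufficiently small $\varepsilon>0$, some algorithm finds an $\varepsilon$-solution of every half-space instance using at most $\nu(\varepsilon)<\infty$ evaluations with error $\sigma(\varepsilon)\in[0,\varepsilon]$. Put*
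$$D(\varepsilon)=\begin{cases}\nu(\varepsilon)+1,&\text{if }\sigma(\varepsilon)=0,\\ \sigma(\varepsilon)^{-1}\log(\nu(\varepsilon)+2),&\text{otherwise.}\end{cases}$$
*Then $X$ has type $p$ for all $p<2$ and cotype $q$ for all $q>2$. If, in addition, $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$ for some $\alpha\in(0,1)$, then $X$ is a weak Hilbert space.*

*Proof.* We may assume that $X$ is infinite-dimensional and $\varepsilon<1/4$. The argument has six steps.

*Step 1.* We show that for each $h\in X^*$ there is a finite set $S\subset2B$, with $\log|S|\le cD(\varepsilon)\log(1/\varepsilon)$, such that
$$\|f\|\le(1+\varepsilon^2)\|f+h\|+4\varepsilon\|h\|+\max_{s\in S}f(s),\quad\forall f\in X^*.\tag{3.1}$$

For $h=0$ take $S=\{0\}$. Otherwise let $C=\{x:h(x)\le-3\varepsilon\|h\|\}$. We use a resisting oracle [20]. Run the algorithm for at most $\nu$ evaluations, answering $0$ each time. Let $Q$ consist of the points queried and the output, if there is one. Then $|Q|\le\nu+1$. We claim that
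$$\text{every }z\in B\cap C\text{ has some }q\in Q\text{ with }\|z-q\|<\|z\|-\sigma.\tag{3.2}$$
Suppose that $z$ violates (3.2), and put
$$Tx=\Big(1-\frac{\|x-z\|}{\|z\|}\Big)_+z.$$
This mapping is nonexpansive, fixes $z$, and satisfies $\|Tq\|\le\sigma$ on $Q$. Our run is therefore a valid run on a half-space instance. Its output $x$ belongs to $C\cap Q$, so $\|x-Tx\|\ge3\varepsilon-\sigma>\varepsilon$. This contradiction proves (3.2).

Let $z\in B$. If $\sigma>0$, repeatedly subtract points given by (3.2) until the remainder leaves $C$. This takes at most $1/\sigma$ steps. Thus $z=s+y$, where $y\in B\setminus C$ and $s\in2B$ is one of at most $(\nu+2)^{1/\sigma}$ sums.

If $\sigma=0$, let $s$ be a point of $F=\operatorname{span}Q$ nearest to $z$. Then $s\in2B$, and $z-s\in B\setminus C$ by (3.2). Replace $s$ by a nearby point of an $\varepsilon^2$-net of $2B\cap F$ having at most $(5/\varepsilon^2)^{\nu+1}$ elements.

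In both cases we obtain $S$ of the required size such that every $z\in B$ can be written as
$$z=s+y,\qquad s\in S,\quad\|y\|\le1+\varepsilon^2,\quad h(y)\ge-4\varepsilon\|h\|.$$
The identity $f(z)=f(s)+(f+h)(y)-h(y)$ now gives (3.1).

*Step 2.* We show that, for $m\ge2$, $u:\ell_2^m\to X^*$ and a random set $A$ of density $1/2$,
$$\big|\ell(u)-\sqrt2\,\mathbb E\ell(uP_A)\big|\le c\varepsilon\,\ell(u)+\frac c\varepsilon\Delta\|u\|,\qquad\Delta=\sqrt{D(\varepsilon)\log(1/\varepsilon)\log m}.\tag{3.3}$$

Put $\Phi(a,b)=\mathbb E\,\ell\big(u(aP_A+bP_{A^c})\big)$. By Lemma 2.1,
$$|\Phi(a,b)-\Phi(a',b')|\le\max\{|a-a'|,|b-b'|\}\,\ell(u).\tag{3.4}$$
Fix $b\in[0,1]$ and $a=\sqrt{2-b^2}$. Take standard Gaussian vectors $g,g'$, independent of each other and of $A$, and define
$$\xi_i=\begin{cases}bg_i+\sqrt{a^2-b^2}\,g_i',&i\in A,\\-bg_i,&i\notin A.\end{cases}$$
Conditionally on $A$, the coordinates of $\xi+tg$ are independent centered Gaussian variables. Computing their variances gives
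$$\mathbb E\|u(\xi+tg)\|=\Phi\big(\sqrt{a^2+2bt+t^2},\,|b-t|\big),\quad t\in\mathbb R.\tag{3.5}$$
Conditionally on $g$ instead, the $\xi_i$ are independent and satisfy
$$\mathbb E(e^{\lambda\xi_i}\mid g)\le\exp\big(\lambda^2(2+g_i^2)/2\big).$$
For $s\in2B$ we have $\sum_i(ue_i)(s)^2\le4\|u\|^2$. Hence, for any finite $S\subset2B$ determined by $g$,
$$\mathbb E\Big(\max_{s\in S}(u\xi)(s)\,\Big|\,g\Big)\le c\sqrt{\log|S|}\,(1+\|g\|_\infty)\|u\|.$$
Apply (3.1) conditionally on $g$, with $h=t\,ug$ and $f=u\xi$, and then integrate over $g$. Since $\mathbb E\|g\|_\infty\le c\sqrt{\log m}$, (3.5) yields
$$\Phi(a,b)\le(1+\varepsilon^2)\Phi\big(\sqrt{a^2+2bt+t^2},|b-t|\big)+4\varepsilon|t|\ell(u)+c\Delta\|u\|.\tag{3.6}$$

Let $k=\lceil1/\varepsilon\rceil$ and $t=\pm1/k$, and suppose that $b'=b-t\in[0,1]$. With $a'=\sqrt{2-b'^2}\ge1$,
$$a'\le\sqrt{a^2+2bt+t^2}=\sqrt{a'^2+2t^2}\le a'+t^2.$$
By (3.4) and (3.6), the function $\varphi(b)=\Phi(\sqrt{2-b^2},b)$ satisfies
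$$\varphi(b)\le\varphi(b')+c\varepsilon^2\ell(u)+c\Delta\|u\|.$$
Sum this along the grid $0,1/k,\dots,1$, once in each direction. Since $\varphi(1)=\ell(u)$ and $\varphi(0)=\sqrt2\,\mathbb E\ell(uP_A)$, we obtain (3.3).

*Step 3.* We prove the assertion about type and cotype.

Suppose that $X^*$ contains almost isometric copies of all $\ell_p^m$, where $1\le p<\infty$. Then (3.3) holds for the identity $u:\ell_2^m\to\ell_p^m$. As $m\to\infty$, with $a_p=(\mathbb E|g_1|^p)^{1/p}$,
$$\ell(u)\sim a_pm^{1/p},\qquad\mathbb E\ell(uP_A)\sim a_p(m/2)^{1/p},\qquad\sqrt{\log m}\,\|u\|=o(m^{1/p}).$$
Therefore $|1-2^{1/2-1/p}|\le c\varepsilon$ for all small $\varepsilon$, and so $p=2$. The case $p=\infty$ is excluded because $\ell_\infty^{2^m}$ contains $\ell_1^m$. Lemma 2.2 gives the assertion for both $X^*$ and $X$.

From now on assume that $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$, and fix $\gamma\in(1,1/\alpha)$. We write $m^{o(1)}$ for a factor bounded by $c_\eta m^\eta$ for every $\eta>0$, uniformly in the operators considered. Taking $\varepsilon=(\log m)^{-\gamma}$ in (3.3) gives, for large $m$,
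$$\big|\ell(u)-\sqrt2\,\mathbb E\ell(uP_A)\big|\le c(\log m)^{-\gamma}\ell(u)+m^{o(1)}\|u\|.\tag{3.7}$$
Since $X^*$ has every type below 2, we also have, for every set $A$,
$$\ell(uP_A)\le m^{o(1)}\sqrt{|A|}\,\max_i\|ue_i\|.\tag{3.8}$$

*Step 4.* We show that $X^*$ has weak cotype 2.

Let $r(m)>0$ be the infimum of $\ell(u)/\sqrt m$ over flat operators $u:\ell_2^m\to X^*$. For such operators, cotype 3 gives $\ell(u)\ge cm^{1/3}$. Thus the last term of (3.7) can be absorbed in the preceding one. The restriction of $u$ to $\ell_2(A)$ is flat, and $\big||A|-m/2\big|\le m^{2/3}$ with probability at least $1-m^{-1/3}$. Hence, for large $m$,
$$r(m)\ge\big(1-c(\log m)^{-\gamma}\big)\min_{m/3\le m'\le2m/3}r(m').$$
Along geometrically decreasing sequences of large integers $m_j$, the sums $\sum_j(\log m_j)^{-\gamma}$ are uniformly bounded, because $\gamma>1$. Iteration gives $\inf_mr(m)>0$, and Lemma 2.4 applies.

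*Step 5.* Let $\theta(m)$ be the least number with the following property: for every $u:\ell_2^m\to X^*$ with columns of norm at most 1, there is an orthogonal projection $\Pi$ such that
$$\operatorname{rank}\Pi\le m^{1/100},\qquad\ell(u(I-\Pi))\le\theta(m)\sqrt m.\tag{3.9}$$
We show that $\sup_m\theta(m)<\infty$. By (3.8), $\theta(m)\le m^{o(1)}$. Fix a large $m$ and such an operator $u$, and put $n=m^{1/100}$ and $\lambda=m/n$.

(a) *Choice of $\Pi$.* For $x\in B$ let $f_x=((ue_i)(x))_{i\le m}$. Choose $M$ maximizing $\det(\lambda I+M)$ over the closed convex hull of the matrices $f_xf_x^{\mathsf T}$. Then $M_{ii}\le1$, and the optimality condition reads
$$\langle(\lambda I+M)^{-1}f_x,f_x\rangle\le d:=\operatorname{tr}\big(M(\lambda I+M)^{-1}\big),\quad\forall x\in B.$$
By Step 4 and (3.8), some orthogonal projection $\Pi_0$ of rank at most $\sqrt n$ satisfies $\|u(I-\Pi_0)\|^2\le m^{1+o(1)}/\sqrt n$. The matrix $M(\lambda I+M)^{-1}$ is dominated by both $I$ and $M/\lambda$. Splitting its trace along $\Pi_0$ gives
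$$d\le\sqrt n+\lambda^{-1}\|u(I-\Pi_0)\|^2\le m^{o(1)}\sqrt n.$$

Let $\Pi$ be the spectral projection of $M$ for the eigenvalues exceeding $\lambda$, and put $R=u(I-\Pi)$. From $\Pi\le M/\lambda$ we get $\Pi_{ii}\le n/m$ and $\operatorname{rank}\Pi\le n$. Moreover, $I-\Pi\le2\lambda(\lambda I+M)^{-1}$ and $\|u\|\le\sqrt m$. Consequently,
$$\|R\|^2\le2\lambda d\le m^{1+o(1)}n^{-1/2},\qquad\|Re_i\|\le1+\sqrt n.\tag{3.10}$$

(b) *Repeated halving.* Choose $J$ with $m^{1/4}\le2^{-J}m<2m^{1/4}$. Let $A_0\supset\dots\supset A_J$ be obtained from $\{1,\dots,m\}$ by successive random halvings, so that $A_j$ has density $p_j=2^{-j}$. By (3.8), (3.10) and (2.3),
$$\mathbb E\ell(RP_{A_j})\le m^{o(1)}\sqrt{np_jm},\qquad\mathbb E\|RP_{A_j}\|^2\le p_jm^{1+o(1)}n^{-1/2}.\tag{3.11}$$
In the second estimate we used $n^{3/2}\le\sqrt{p_jm}$. Put $L_j=p_j^{-1/2}\mathbb E\ell(RP_{A_j})$. Applying (3.7) to $RP_{A_j}$, viewed as an operator on $\ell_2^m$, gives
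$$\big(1-c(\log m)^{-\gamma}\big)L_j\le L_{j+1}+m^{1/2+o(1)}n^{-1/4}.$$
Since $J\le\log_2m$, it follows that
$$\ell(R)\le\big(1+c(\log m)^{1-\gamma}\big)\big(L_J+m^{1/2+o(1)}n^{-1/4}\big).\tag{3.12}$$

(c) *Return from $R$ to $u$.* Write $A=A_J$ and $p=p_J$. Let $V$ be the range of $\Pi$, with orthonormal basis $(\zeta_k)$, and let $\Pi_A$ be the orthogonal projection onto $P_AV$. We have $R\zeta_k=0$ and $\|\zeta_k\|_\infty\le\sqrt{n/m}$. Thus (2.2) and (3.11) give
$$\mathbb E\|RP_A\zeta_k\|\le m^{o(1)}n\sqrt p.$$
For the Hilbert–Schmidt norm, independence gives
$$\mathbb E\|\Pi(P_A-pI)\Pi\|_{HS}^2\le p\sum_i\Pi_{ii}^2\le pn^2/m.$$
Hence, outside an event of probability at most $4n^2/(pm)$, we have $\|P_A\zeta\|^2\ge p\|\zeta\|^2/2$ for all $\zeta\in V$. In that case
$$\ell(R\Pi_A)\le\sqrt n\,\|R\Pi_A\|\le\sqrt{2n/p}\sum_k\|RP_A\zeta_k\|.$$
On the exceptional event, use $\ell(R\Pi_A)\le\ell(RP_A)\le m^{o(1)}\sqrt{n|A|}$ and the Cauchy–Schwarz inequality. Altogether,
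$$\mathbb E\ell(R\Pi_A)\le m^{o(1)}n^{5/2}.\tag{3.13}$$

Let $\Pi'$ be the projection given by (3.9) for the restriction of $u$ to $\ell_2(A)$. Let $H$ consist of the vectors of $\ell_2(A)$ orthogonal to both $P_AV$ and the range of $\Pi'$. These vectors are orthogonal to $V$, so $R=u$ on $H$. The orthogonal complement of $H\oplus P_AV$ in $\ell_2(A)$ has dimension at most $|A|^{1/100}$. Therefore
$$\ell(RP_A)\le\theta(|A|)\sqrt{|A|}+\ell(R\Pi_A)+|A|^{1/200}\|RP_A\|,$$
where all terms vanish if $A$ is empty.

Take expectations and divide by $\sqrt{pm}$. By (3.13), the second term contributes at most $m^{-1/10+o(1)}$. By (3.11) and the Cauchy–Schwarz inequality, the third contributes at most $m^{-1/800+o(1)}$. Since $\mathbb P(|A|>\sqrt m)\le2m^{-1/4}$, the first contributes at most $\max_{k\le\sqrt m}\theta(k)+m^{-1/8+o(1)}$. With (3.12), this proves that, for large $m$,
$$\theta(m)\le\big(1+c(\log m)^{1-\gamma}\big)\Big(\max_{k\le\sqrt m}\theta(k)+m^{-1/1000}\Big).$$
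Each iteration of this inequality at least halves $\log m$. Both error terms therefore have uniformly bounded sums, and $\theta$ is bounded.

*Step 6.* We show that $X$ has weak cotype 2.

Let $w:\ell_2^m\to X$ be flat. Choose $u:\ell_2^m\to X^*$ with $\|ue_i\|\le1$ and $(ue_i)(we_i)\ge1/2$. Then $\operatorname{tr}(w^*u)\ge m/2$ and $\|w^*u\|_{HS}\le\sqrt m$. Take $\Pi$ as in (3.9). For large $m$, Lemma 2.1 and Step 5 give
$$\frac m4\le\frac m2-\sqrt{m\operatorname{rank}\Pi}\le\operatorname{tr}\big(w^*u(I-\Pi)\big)=\mathbb E\,\big(u(I-\Pi)g\big)(wg)\le c\sqrt m\,\ell(w).$$
Thus $\ell(w)\ge c\sqrt m$, and small $m$ only affect the constant. Lemmas 2.4 and 2.3(ii) finish the proof. $\square$

**Corollary 3.1.** *Suppose that deterministic algorithms attain residual $O((\log n)^{-\beta})$ after $n$ exact evaluations, uniformly over half-space instances, for some $\beta>1$. Then $X$ is a weak Hilbert space. If $X$ has a symmetric basis or is isomorphic to $\ell_2(X)$, then it is isomorphic to a Hilbert space.*

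*Proof.* Apply Theorem 3.1 with $\alpha=1/\beta$, and then Lemma 2.3(iii). $\square$

We turn to upper bounds for general instances. Let $0<\varepsilon<1$, let $0<\delta\le\varepsilon/2$, and let $b$ be a positive integer. We use two conditions, the second of which is a finite form of Opial's condition [10]:

- (B1) $X$ has an equivalent norm $|\cdot|$ whose modulus of convexity is at least $ct^q$, for some $q\ge2$;
- (B2) for each $v$ with $\|v\|=\varepsilon/2$, there is a set $\Gamma(v)$ of at most $b$ functionals of norm at most 1 such that
$$\|y\|\le2\ \text{ and }\ \max_{f\in\Gamma(v)}f(y)<\delta\quad\Longrightarrow\quad\|y-v\|>\|y\|+\delta.$$

The next method adds branching to the shrinking projection idea of [21].

**Algorithm 3.1.** *Initial Step:* Form a list whose only member is $C\cap B$.

*Iterative Steps:*

*Step 1.* Remove a set $S$ from the list and compute $x=\operatorname{argmin}\{|z|:z\in S\}$. Evaluate each $T_ix$ with error $\delta$, obtaining $t_i$.

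*Step 2.* If $\|t_i-x\|>\varepsilon/2$ for some $i$, put $\Gamma=\Gamma\big(\frac\varepsilon2\frac{t_i-x}{\|t_i-x\|}\big)$ and go to Step 4.

*Step 3.* If $G(x)\le\varepsilon$, stop and return $x$. Otherwise take a maximizer $y$ in (2.1) and a subgradient $w$ of $\Theta(y,\cdot)$ at $x$ with $\|w\|\le1$. Put $\Gamma=\{-w\}$.

*Step 4.* Add to the list each nonempty set $\{z\in S:f(z-x)\ge\delta\}$, $f\in\Gamma$, and go to Step 1.

**Theorem 3.2.** *Under (B1) and (B2), Algorithm 3.1 returns an $\varepsilon$-solution of every instance within $1+b+\dots+b^{\lceil c\delta^{-q}\rceil}$ iterations. The constant $c$ depends only on the two norms.*

*Proof.* The minimizers and maximizers exist by reflexivity, and $w$ exists by (A2). Fix $z^*\in\Omega\cap B$. We check that, if $z^*\in S$ and the algorithm does not stop, then $z^*$ lies in one of the new sets.

In Step 2, $\|z^*-t_i\|\le\|z^*-x\|+\delta$. By convexity, the conclusion of (B2) persists when $v$ is replaced by $sv$ with $s\ge1$. Hence $f(z^*-x)\ge\delta$ for some $f\in\Gamma$.

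In Step 3, (A3) with $z=x$ gives $\Theta(y,x)\ge G(x)>\varepsilon$, while (A1) gives $\Theta(y,z^*)\le0$. Therefore $w(z^*-x)<-\varepsilon$. Thus the list never becomes empty before the algorithm stops.

Let $x'$ be the point selected from a set generated from $S$. Then $\|x'-x\|\ge\delta$ and $|x|\le|(x+x')/2|\le|x'|$. Since $|\cdot|$ is bounded on $B$, (B1) gives $|x'|\ge|x|+c\delta^q$. The search tree therefore has depth $O(\delta^{-q})$, which proves the bound. At termination, $\|x-T_ix\|\le\varepsilon/2+\delta\le\varepsilon$. $\square$

**Remark 3.1.** In a Hilbert space, (B2) holds with $b=1$, $\Gamma(v)=\{\langle\cdot,v/\|v\|\rangle\}$ and $\delta=\varepsilon^2/30$. No branching occurs, and the bound is polynomial. Hence a space with a symmetric basis can be renormed to admit a deterministic polynomial rate if and only if it is isomorphic to a Hilbert space.

**Theorem 3.3.** (i) *There is a uniformly convex space, not a weak Hilbert space, in which Algorithm 3.1 finds an $\varepsilon$-solution within $\exp\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ iterations, with evaluation error $\varepsilon^2/200$.*

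(ii) *There are a superreflexive space, not isomorphic to a Hilbert space, and a constant $K$ such that, for small $\varepsilon$, Algorithm 3.1 finds an $\varepsilon$-solution within $\exp(\varepsilon^{-K})$ iterations, with evaluation error $\varepsilon^K$.*

*Proof of (i).* Let $X$ be the $\ell_2$-sum of the spaces $\ell_{p_k}^{d_k}$, $k\ge1$, where $p_k=2-1/(k+1)$ and $d_k=k^k$. Let $q_k$ be conjugate to $p_k$. The identity $u:\ell_2^{d_k}\to\ell_{q_k}^{d_k}\subset X^*$ is flat, and
$$\ell(u)/\sqrt{d_k}\le c\,d_k^{1/q_k-1/2}\le c\,k^{-k/(4k+4)}\to0.$$
By Lemmas 2.3 and 2.4, $X$ is not a weak Hilbert space.

Let $J$ be the normalized duality mapping. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $1<p\le2$ [22]. Summing over the blocks gives (B1) with $q=2$, and
$$\|y-v\|^2\ge\|y\|^2-2(Jy)(v)+\tfrac12\|v\|^2.\tag{3.14}$$
In $\ell_p$, $1<p\le2$, we also have the skewness estimate (compare [23])
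$$|(Jy)(v)-(Jv)(y)|\le2(2-p)\|y\|\|v\|.\tag{3.15}$$
Indeed, for unit vectors the $i$-th term has absolute value $\max\{|y_i|,|v_i|\}^p(t^{p-1}-t)$ for some $t\in[0,1]$, and $t^{p-1}-t\le2-p$.

Let $P$ be the projection onto the first $k=\lceil100/\varepsilon\rceil$ blocks, and let $\delta=\varepsilon^2/200$. Let $\Gamma(v)$ consist of $J(v-Pv)$ and a $\frac12$-net of the unit sphere of $(PX)^*$. We can take $\log b\le ck^{k+1}$. If $y$ satisfies the hypothesis in (B2), then $\|Py\|\le2\delta$. Applying (3.15) in the remaining blocks gives
$$(Jy)(v)\le\delta\varepsilon+\delta+2\varepsilon/k\le2\delta+\varepsilon^2/50.$$
By (3.14), $\|y-v\|^2-\|y\|^2\ge\varepsilon^2/20$. Hence $\|y-v\|-\|y\|\ge\varepsilon^2/100>\delta$, and Theorem 3.2 applies.

*Proof of (ii).* We renorm a version of Johnson's space [14]. The use of suprema over tails follows van Dulst [25].

*Step 1.* We construct the space.

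A *weight* is a finitely supported nonnegative function on $\{1,2,\dots\}$. Write $w[x,y]=\sum_iw(i)x(i)y(i)$ and $w[x]=w[x,x]$. Let $W$ be the smallest set of weights that contains $0$ and the unit vectors, and contains $\frac12\max(w_1,\dots,w_{2^r})$ whenever $r\ge1$ and $w_1,\dots,w_{2^r}\in W$ vanish on $[1,r)$. By induction, $W$ is stable under restriction to subsets.

Let $X$ be the completion of the finitely supported sequences under $\|x\|_0^2=\sup_{w\in W}w[x]$. This is a 2-convex Banach lattice. For at most $2^r$ disjointly supported vectors $x_l$ vanishing on $[1,r)$,
$$\sum_l\|x_l\|_0^2\le2\Big\|\sum_lx_l\Big\|_0^2.\tag{3.16}$$
Thus $X$ does not contain the spaces $\ell_\infty^k$ uniformly on disjoint vectors. A 2-convex lattice with this property satisfies (B1); see [24, Section 1.f].

For completeness, we check that $X$ is not isomorphic to a Hilbert space. Let $\mathcal F_d$ be the pointwise closure of the family of sets $\{w\ge2^{-d}\}$, $w\in W$. Members of $\mathcal F_0$ have at most one element. A member of $\mathcal F_{d+1}$ that contains $i$ is a union of at most $2^i$ members of $\mathcal F_d$. Hence all these sets are finite, and the coordinate functions tend weakly to zero in $C(\mathcal F_d)$. Mazur's theorem gives a finitely supported probability $\mu$ with $\mu(F)\le2^{-d}$ for all $F\in\mathcal F_d$. Then $\|\sqrt\mu\|_0^2\le2^{1-d}$, although $\|\sqrt\mu\|_{\ell_2}=1$. So the normalized unconditional basis of $X$ is not equivalent to that of $\ell_2$, as it would be in a Hilbert space.

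Let $W_j$ be the set of maxima of $2^j$ members of $W$. Call $\omega=(1-j/r)w$ *admissible* if $r\ge1$, $0\le j\le r$, and $w\in W_j$ vanishes on $[1,r)$. In this case $w/2\in W$. Define
$$\phi_m(x)=\sup\{\omega[x]:\omega\text{ is a maximum of }m\text{ admissible weights}\},\qquad\|x\|^2=\sum_{m\ge1}m^{-3}\phi_m(x).$$
The $\phi_m$ increase with $m$, and $\|x\|_0^2\le\phi_m(x)\le2m\|x\|_0^2$. Thus $\|\cdot\|$ is a lattice norm with $\|x\|_0\le\|x\|\le2\|x\|_0$. The definition of $W$ also gives
$$\phi_m(x)\le4\|x\|_0^2\quad\text{if }x\text{ vanishes on }[1,n)\text{ and }m\le2^n.\tag{3.17}$$

*Step 2.* Fix $v$ with $\|v\|=\varepsilon/2$. Let $1/\eta$ be a positive integer, and put $L=2/\eta+1$ and $n=L/\eta$. We construct a set $\Lambda$ of at most $c\eta^{-3}$ weights, each satisfying $\lambda[x]\le2\|x\|_0^2$, with the following property. For every admissible $\omega$ there are an admissible $\omega'$ and $\lambda\in\Lambda$ such that
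$$|\omega'-\lambda|[v]\le6\eta,\qquad(\omega-\omega')_+[x]\le2\eta\|x\|_0^2\ \text{ for all }x\text{ vanishing on }[1,n).\tag{3.18}$$

Put $r_1=n$. As long as possible, let $r_{i+1}$ be the least integer with $\|v1_{(r_i,r_{i+1}]}\|_0^2>\eta$. By (3.16), there are at most $L$ such integers $r_i$. On each gap between them, and beyond the last one, $v$ has squared $\|\cdot\|_0$-norm at most $\eta$.

For $0\le j\le r_i$, put $a_i(j)=\sup_{w\in W_j}w[v1_{[r_i,\infty)}]$. This is a nondecreasing function with values in $[0,2]$. The value of $\lfloor a_i(j)/\eta\rfloor$ divides its domain into at most $L$ intervals. For each interval, with least element $j_0$, choose $w^*\in W_{j_0}$ vanishing on $[1,r_i)$ such that $w^*[v]\ge a_i(j_0)-\eta$. Let $\Lambda$ consist of all $tw^*$ with $t\in\{0,\eta,\dots,1\}$.

Consider $\omega=(1-j/r)w$. Restricting $w$ to $[n,\infty)$ and replacing $r$ by $\max(r,n)$ does not decrease $\omega$ on $[n,\infty)$. So we may assume that $r\ge n$. If $j+L>r$, then $\omega\le\eta w$, and we take $\omega'=\lambda=0$. If $r$ exceeds all the $r_i$, we take $\omega'=\omega$ and $\lambda=0$.

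Otherwise, let $r_i$ be the first of these integers with $r_i\ge r$. Two consecutive members $j',j'+1$ of $\{j,\dots,j+L\}$ lie in the same interval. Let $w^*$ be the weight of that interval, and put
$$w'=\max(w,w^*)\in W_{j'+1},\qquad\omega'=\Big(1-\frac{j'+1}r\Big)w'.$$
Then $\omega'$ is admissible and $\omega'\ge\omega-\eta w$. Splitting the sum at $r_i$ gives
$$(w'-w^*)[v]\le2\eta+\big(a_i(j'+1)-a_i(j_0)+\eta\big)\le4\eta.$$
Taking $\lambda=tw^*$, with $t$ within $\eta$ of $1-(j'+1)/r$, proves (3.18).

*Step 3.* We verify (B2). Put
$$m_0=\lceil1024/\varepsilon^2\rceil,\quad\kappa=\frac{\varepsilon^2}{64(m_0+1)^3},\quad M=\lceil64/\kappa\rceil,\quad\frac1\eta=\lceil(200/\kappa)^2\rceil,\quad\delta=\frac\eta{4Mn}.$$
Choose $w_0\in W$ with $w_0[v]\ge\varepsilon^2/32$. Let $\Gamma(v)$ consist of the functionals $x\mapsto\pm x(i)$, $i<n$, and $x\mapsto\lambda[x,v]/(2M)$, where $\lambda$ ranges over the maxima of at most $M$ members of $\Lambda\cup\{w_0\}$. These functionals have norm at most 1. Both $1/\delta$ and $\log|\Gamma(v)|$ are bounded by polynomials in $1/\varepsilon$.

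Let $y$ satisfy the hypothesis in (B2), and put $y'=y1_{[n,\infty)}$. Then $\|y-y'\|\le\eta$, and $\lambda[y',v]\le\eta$ for all the maxima just described.

Let $\omega$ be a maximum of $m<M$ admissible weights. Apply Step 2 to each of them, and let $\omega'$ and $\lambda$ be the maxima of the resulting weights. Then
$$\omega'[y']\ge\omega[y']-8m\eta,\qquad|\omega'-\lambda|[v]\le6m\eta,\qquad|\omega'-\lambda|[y']\le16m.$$
The Cauchy–Schwarz inequality gives $\omega'[y',v]\le\eta+10m\sqrt\eta$. Hence
$$\omega'[y'-v]\ge\omega[y']+\omega'[v]-30m\sqrt\eta.$$
The same estimates hold with $\max(\omega',w_0)$ and $\max(\lambda,w_0)$ in place of $\omega'$ and $\lambda$. Since $w_0$ is admissible, taking suprema yields
$$\phi_m(y'-v)\ge\phi_m(y')-30m\sqrt\eta,\tag{3.19}$$
$$\phi_{m+1}(y'-v)\ge\phi_m(y')+\varepsilon^2/32-30m\sqrt\eta.\tag{3.20}$$

By (3.17), $\phi_{m_0+1}(y')\le16$. So some $m\le m_0$ satisfies $\phi_{m+1}(y')-\phi_m(y')\le\varepsilon^2/64$. Use (3.20) for the index $m+1$, use (3.19) for the other indices below $M$, and use $\phi_k(y')\le8k$ for $k\ge M$. This gives
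$$\|y'-v\|^2-\|y'\|^2\ge\kappa-50\sqrt\eta-16/M\ge\kappa/2.$$
Consequently, $\|y-v\|-\|y\|\ge\kappa/10-2\eta>\delta$. Thus (B2) holds, and Theorem 3.2 proves (ii). $\square$

**Remark 3.2.** With polynomially small evaluation errors, Theorem 3.3(i) shows that the weak Hilbert conclusion of Theorem 3.1 fails for every $\alpha>1$. Theorem 3.3(ii) shows that its hypothesis can hold for every $\alpha>0$ in a space not isomorphic to a Hilbert space.

We have not decided the endpoint $\alpha=1$, treated randomized algorithms, or proved sharpness for exact evaluations. We also do not know whether a polynomial rate can occur in a space not isomorphic to a Hilbert space, or whether every weak Hilbert space has a renorming as in Theorem 3.3(ii).
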